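# REMAINDER-FREE RISK BOUNDS FOR TRIMMED KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p>2$, finite sample bounds on the $r$th moment of the $L_p$ distance between a kernel density estimator and its mean consist of a Gaussian term and a Poisson remainder. Put $q=\max(p,r)$. For any bounded square integrable kernel, we show that deleting the $q/2$ most extreme summands of each sign removes the remainder for all densities, bandwidths and sample sizes. The resulting constant is $\sqrt2+o(1)$ times the Gaussian constant as $q\to\infty$. In large samples no estimator of this mean improves the $q$th power of our constant by more than an absolute factor, and none attains the Gaussian constant for any $p>2$. We also show that a conjecture of Guerre and Tsybakov, read on the full class of densities analytic in a strip, fails for every $p>2$.

## 1. Introduction

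Our starting point is a moment bound of Mason (2009). Let $X,X_1,X_2,\ldots$ be i.i.d. with density $f$ on $\mathbb R$. Throughout, $K$ is a kernel such that

$(K)$ $K$ is bounded and $0<\|K\|_2<\infty$.

Write $H_h=h^{-1}H(\cdot/h)$ for a function $H$ and $h>0$, and let
$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$
By Proposition 2 of Mason (2009), for $p>2$ and $r\ge1$,
$$\left(E\|f_n-Ef_n\|_p^r\right)^{1/r}\le\frac{L_p\,r}{1+\log r}\left(\frac{\|K\|_2\|f\|_{p/2}^{1/2}}{\sqrt{nh}}+\frac{\|K\|_p}{(nh)^{1-1/p}}\right),\tag{1}$$
where the constant $L_p$ depends only on $p$. The first term is Gaussian. Indeed, set $z_p=(E|Z|^p)^{1/p}$ with $Z$ standard normal. Suppose that $f\in L_{p/2}$ is fixed, that $K^2$ has an integrable, radially decreasing majorant, and that $h\to0$ and $nh\to\infty$. Then Mason's Corollary 2 gives
$$\sqrt{nh}\left(E\|f_n-Ef_n\|_p^r\right)^{1/r}\to z_p\|K\|_2\|f\|_{p/2}^{1/2}.\tag{2}$$
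The second term in (1) is the Poisson part of Rosenthal's inequality. It is negligible in (2), but it dominates when $f$ is widely spread.

We ask whether this remainder belongs to the estimator $f_n$ or to the estimation problem. Can $Ef_n=K_h*f$ be estimated with a risk bounded, for all $f$ at once, by a multiple of the Gaussian term alone? If so, what is the best multiple?

To make the question precise, put
$$\sigma_n(f)=\left(\int_{\mathbb R}\Big(\frac1nE\,K_h(x-X)^2\Big)^{p/2}dx\right)^{1/p}\le\frac{\|K\|_2\|f\|_{p/2}^{1/2}}{\sqrt{nh}}.\tag{3}$$
This is the Gaussian term as it arises in the proof of (1), before Young's inequality is applied. It is finite for every density, and the two sides of (3) are asymptotically equivalent in the setting of (2). By an estimator we mean any $L_p$-valued measurable function $\widetilde f_n$ of $X_1,\ldots,X_n$. Define
$$R_n(p,r)=\inf_{\widetilde f_n}\sup_f\frac{\big(E\|\widetilde f_n-Ef_n\|_p^r\big)^{1/r}}{\sigma_n(f)},\tag{4}$$
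the supremum being over all densities. By scaling, $R_n(p,r)$ does not depend on $h$.

Let $2<p<\infty$, $r\ge1$ and $q=\max(p,r)$. We shall prove that, with an absolute constant $C$,
$$\frac1{4\sqrt q}\left(\frac{2q}e\right)^{q/2}\le\liminf_{n\to\infty}R_n(p,r)^q\le\limsup_{n\to\infty}R_n(p,r)^q\le\frac C{\sqrt q}\left(\frac{2q}e\right)^{q/2}.\tag{5}$$
The upper bound is achieved by a lightly trimmed version of $f_n$. Since $z_q\sim\sqrt{q/e}$, the best multiple is $(\sqrt2+o(1))z_q$ as $q\to\infty$, whatever the kernel. We do not find its exact value for fixed $q$, but we show that it always exceeds $z_q$.

That the *order* $\sqrt q$ can be reached with second moments alone is known from robust mean estimation. The closest result is that of Aden-Ali, Cherapanamjeri, Høgsgaard, Larsen and Zhivotovskiy (2026). Using coordinatewise medians of means, they find the minimax expected $\ell_p$ error under identity covariance, up to constant factors. Such a factor is raised to the power $q$ in (5). For error bounds at one prescribed small error probability, the Gaussian constant is asymptotically attainable, by Catoni (2012) when the variance is known and by Lee and Valiant (2022) when it is not. We shall see that moments behave differently: there, not knowing the variance costs the factor $\sqrt2$.

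Section 2 contains the upper and lower bounds. In section 3 we relate them to the bounds of Bretagnolle and Huber (1979) and to trimmed means. We then treat a conjecture of Guerre and Tsybakov (1998) and a uniformity question left open by Mason (2009).

## 2. Main results and proofs

We begin with an inequality for trimmed sums. For $y\in\mathbb R^n$ let $y^+_{(1)}\ge y^+_{(2)}\ge\cdots$ be the ordered positive parts of its coordinates, continued by zeros. Define $y^-_{(i)}$ in the same way from the negative parts $y_i^-=\max(-y_i,0)$. For real $k>0$ set
$$T_k(y)=\sum_{i\ge1}a_iy^+_{(i)}-\sum_{i\ge1}a_iy^-_{(i)},\qquad a_i=\min\{1,(i-k)^+\}.$$
Notice that $\sum_i(1-a_i)=k$. For integer $k$, $T_k$ is the sum with the $k$ most extreme terms of each sign deleted.

**Lemma 1.** *Let $q\ge2$ and $k=q/2$. Let $Y_1,\ldots,Y_n$ be independent, with $s^2=\sum EY_i^2<\infty$ and $\mu=\sum EY_i$. Then*
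$$E|T_k(Y)-\mu|^q\le20\,(2q/e)^{q/2}s^q.\tag{6}$$
*If the $Y_i$ are identically distributed and $n\ge q$, then $20$ can be replaced by $C/\sqrt q$, where $C$ is an absolute constant.*

**Proof.** We may take $s=1$. Write $T=T_k(Y)$. As $T_k$ is odd, it is enough to bound $E((T-\mu)^+)^q$ by half of the asserted quantity. Like Catoni (2012), we compare exponentials with quadratic polynomials. Here the exponent has to be chosen according to the level at which the trimming takes place.

*Step 1. A family of quadratics.* For $v\ge0$ let
$$b(v)=\frac{2(e^v-1-v)}{v^2}=2\int_0^1(1-t)e^{tv}\,dt .$$
The function $b$ increases from $b(0)=1$, while $b(v)e^{-v}$ decreases. Moreover,
$$b(v)e^{-v}\le(1+v/3)^{-2}.\tag{7}$$
Indeed, the coefficient of $v^m/m!$ in $(3+v)^2b(v)$ is $9$ for $m=0,1$, and is $\frac{18}{(m+1)(m+2)}+\frac{12}{m+1}+2\le9$ for $m\ge2$.

For $j\ge0$ put
$$v_j=j/k,\qquad\theta_j=\sqrt{q/b(v_j)},\qquad\tau_j=v_j/\theta_j,\qquad Q_j(y)=1+\theta_jy+ky^2 .$$
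The $\tau_j$ increase from $0$ to $\infty$, and $Q_j>0$ because $\theta_j^2\le2k$. By the monotonicity of $b$,
$$e^{\theta_jy}\le Q_j(y),\qquad0\le y\le\tau_j.\tag{8}$$
For $j\ge1$ we have $k\tau_{j-1}^2=e^{v_{j-1}}-1-v_{j-1}$ and
$$\theta_j\tau_{j-1}=v_{j-1}\sqrt{b(v_{j-1})/b(v_j)}\ge v_{j-1}e^{-1/(2k)}\ge v_{j-1}\Big(1-\frac1{2k}\Big).$$
Hence
$$Q_j(\tau_{j-1})\ge e^{v_{j-1}}-\frac{v_{j-1}}{2k}\ge e^{v_{j-1}}\Big(1-\frac1{2ek}\Big).$$
As $k\ge1$, Bernoulli's inequality gives
$$Q_j(\tau_{j-1})^k\ge e^{-1}\Big(1-\frac1{2e}\Big)e^{kv_j}\ge\frac3{10}e^{kv_j}.\tag{9}$$

*Step 2. The positive terms.* Let $\tau=Y^+_{(\lfloor k\rfloor+1)}$ and $A_j=\{\tau_{j-1}\le\tau<\tau_j\}$, $j\ge1$. These events partition the sample space. If $a_i>0$ then $Y^+_{(i)}\le\tau$, and if $a_i<1$ then $Y^+_{(i)}\ge\tau$. Since $Q_j$ increases on $[0,\infty)$, (8) shows that on $A_j$
$$\theta_j\sum_ia_iY^+_{(i)}\le\sum_ia_i\log Q_j(Y^+_{(i)})\le\sum_{i=1}^n\log Q_j(Y_i^+)-k\log Q_j(\tau_{j-1}).\tag{10}$$

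*Step 3. The negative terms.* For $x\ge0$ let $\ell(x)=-\log(1-x+x^2/2)$. This function increases on $[0,1]$ to its maximum $\log2$, and $x-\ell(x)$ increases strictly from $0$ on $[0,\infty)$. Thus
$$c_0=\min\{1/2-\ell(1/2),\ \log2-\ell(1/2)\}>0,$$
and for $0\le a\le1$,
$$ax+(1-a)\log2\ge\ell(x)+c_0\big|1\{x\ge1/2\}-(1-a)\big|.$$
Take $a=a_i$ and $x=\theta_jY^-_{(i)}$, sum over $i$, and use $e^{-\ell(\theta_jy)}\le Q_j(-y)$. With $M_j=\#\{i:\theta_jY_i^-\ge1/2\}$ we get
$$-\theta_j\sum_ia_iY^-_{(i)}\le k\log2-c_0|M_j-k|+\sum_{i=1}^n\log Q_j(-Y_i^-).\tag{11}$$

*Step 4. Summation.* By (9), (10) and (11),
$$e^{\theta_jT}1_{A_j}\le\frac{10}3\,2^ke^{-kv_j}e^{-c_0|M_j-k|}\prod_{i=1}^nQ_j(Y_i).\tag{12}$$
Independence gives $E\prod_iQ_j(Y_i)\le e^{\theta_j\mu+k}$. Also $(x^+)^q\le(q/(e\theta))^qe^{\theta x}$ for every $\theta>0$. Dropping the factor $e^{-c_0|M_j-k|}$ and applying (7), we obtain
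$$E\big[((T-\mu)^+)^q1_{A_j}\big]\le\frac{10}3\Big(\frac{2q}e\Big)^k\big(b(v_j)e^{-v_j}\big)^k\le\frac{10}3\Big(\frac{2q}e\Big)^k\Big(1+\frac j{3k}\Big)^{-2k}.\tag{13}$$
Since $\sum_{j\ge1}(1+j/(3k))^{-2k}\le3k/(2k-1)\le3$, this proves (6).

Finally, let the $Y_i$ be i.i.d. and $n\ge2k$. Keeping the dropped factor multiplies the bound (13) by $\widetilde Ee^{-c_0|M_j-k|}$, where $\widetilde P$ has density proportional to $\prod_iQ_j(Y_i)$. Under $\widetilde P$ the $Y_i$ are still i.i.d., so $M_j$ is binomial. For $k/2\le m\le3k/2$ we have $n-m\ge n/4$, and Stirling's formula gives
$$\widetilde P(M_j=m)\le\binom nm\Big(\frac mn\Big)^m\Big(1-\frac mn\Big)^{n-m}\le\sqrt{\frac n{2\pi m(n-m)}}\le\frac2{\sqrt{\pi k}}.$$
Therefore, for every $j$,
$$\widetilde Ee^{-c_0|M_j-k|}\le\frac4{(1-e^{-c_0})\sqrt{\pi k}}+e^{-c_0k/2},$$
which is at most an absolute multiple of $q^{-1/2}$. □

Now put $Y_i(x)=n^{-1}K_h(x-X_i)$ and define the *trimmed kernel estimator*
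$$f_{n,k}(x)=T_k\big(Y_1(x),\ldots,Y_n(x)\big).$$
If $K$ is nonnegative, even and unimodal and $k$ is an integer, this is $f_n(x)$ with the contributions of the $k$ nearest neighbors of $x$ left out. For $q=\max(p,r)$, Jensen's inequality and Minkowski's integral inequality give
$$\left(E\|f_{n,k}-Ef_n\|_p^r\right)^{1/r}\le\left(\int_{\mathbb R}\big(E|f_{n,k}(x)-Ef_n(x)|^q\big)^{p/q}dx\right)^{1/p}.$$
Applying Lemma 1 at each $x$, we arrive at our first main result.

**Proposition 1.** *Assume $(K)$. Let $2<p<\infty$, $r\ge1$, $q=\max(p,r)$ and $k=q/2$. For every density $f$, every $h>0$ and every $n\ge1$,*
$$\left(E\|f_{n,k}-Ef_n\|_p^r\right)^{1/r}\le20^{1/q}\sqrt{2q/e}\ \sigma_n(f).\tag{14}$$
*For $n\ge q$, the number $20$ can be replaced by $C/\sqrt q$.*

**Remark 1.** No bound of the form (14) holds for $f_n$ itself. Fix $n$ and $h$, let $\varphi$ be the standard normal density, and take $f=\varphi_t$ with $t\to\infty$. Then $\|Ef_n\|_p\le\sqrt n\,\sigma_n(f)\to0$ by (3). The observations drift apart, so $\|f_n\|_p\to(nh)^{1/p-1}\|K\|_p$ in probability.

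On the other hand, trimming costs nothing at a fixed density. Since $|f_{n,k}-f_n|\le k\max_i|Y_i|$, we always have
$$\|f_{n,k}-f_n\|_p\le k\|K\|_p(nh)^{1/p-1}.$$
Thus for $p>2$ the limit (2) holds, under the same conditions, with $f_{n,k}-Ef_n$ in place of $f_n-Ef_n$.

**Remark 2.** The phenomenon is confined to $p>2$. Let $1\le p\le2$, define $\sigma_n(f)$ by the integral in (3), and suppose that it is finite. Jensen's inequality gives $\sigma_n(f)\ge\|K_h\|_p/\sqrt n$ and $E\xi\le1$, where $\xi=\|f_n-Ef_n\|_p/\sigma_n(f)$. Changing one observation changes $\xi$ by at most $2/\sqrt n$. The bounded differences inequality, used in this way for $p=1$ by Devroye (1991), yields $Ee^{t(\xi-1)}\le e^{t^2/2}$ for $t>0$. Hence $(E\xi^r)^{1/r}\le1+\sqrt{r/e}$, with no trimming and no factor $\sqrt2$.

The following converse to Proposition 1 is proved in subsection 2.1.

**Proposition 2.** *There are constants $\beta_q$, $q>2$, depending only on $q$ and satisfying*
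$$\beta_q\ge\frac1{4\sqrt q}\left(\frac{2q}e\right)^{q/2}\qquad\text{and}\qquad\beta_q>E|Z|^q,\tag{15}$$
*with the following property. Under $(K)$, for $2<p<\infty$, $r\ge1$ and $q=\max(p,r)$,*
$$\liminf_{n\to\infty}R_n(p,r)^q\ge\beta_q.\tag{16}$$
*Moreover, for every $c<\beta_p^{1/p}$ and any sequence of bandwidths,*
$$\lim_{n\to\infty}\inf_{\widetilde f_n}\sup_fP\left(\|\widetilde f_n-Ef_n\|_p>c\,\sigma_n(f)\right)=1.\tag{17}$$

Together, the two propositions answer our question.

**Corollary 1.** *Under the conditions of Proposition 2, statement (5) holds and $\liminf_nR_n(p,r)>z_q$. As $q\to\infty$, both $\liminf_nR_n(p,r)/z_q$ and $\limsup_nR_n(p,r)/z_q$ tend to $\sqrt2$, uniformly in $K$.*

### 2.1. Proof of Proposition 2

We reduce the problem to the estimation of a Poisson mean. Sparse Poisson laws were used for a related purpose by Devroye, Lerasle, Lugosi and Oliveira (2016), who showed that a sub-Gaussian mean estimator must depend on the confidence level when the variance is unknown. Two standard facts will be needed.

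**Fact 1.** *If finite convex functions on $\mathbb R$ converge pointwise to a finite function that tends to $\infty$ at $\pm\infty$, then their infima converge to its minimum.*

**Fact 2.** *Let $G_\alpha$ be a gamma variable with shape $\alpha$ and scale $1$, and let $H_j$ be the Hermite polynomials associated with $\varphi$. The density of $(G_\alpha-\alpha)/\sqrt\alpha$ equals*
$$\varphi(z)\left(1+\frac{H_3(z)}{3\sqrt\alpha}+\frac{H_4(z)}{4\alpha}+\frac{H_6(z)}{18\alpha}\right)+e_\alpha(z),$$
*where $\int(1+|z|)^q|e_\alpha(z)|\,dz=o(1/\alpha)$ as $\alpha\to\infty$, for each $q>0$.*

(This is the Edgeworth expansion of the gamma law. It follows from Stirling's formula and a Taylor expansion of the log density on $|z|\le\alpha^{1/12}$. The remaining range contributes less than any power of $1/\alpha$.)

For $q>2$ and a finite nonzero measure $\nu$ with compact support in $(0,\infty)$, put
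$$B_q(\nu)=\frac{\displaystyle\sum_{m\ge0}\min_{d\in\mathbb R}\int|d-\lambda|^q\,\frac{e^{-\lambda}\lambda^m}{m!}\,\nu(d\lambda)}{\displaystyle\int\lambda^{q/2}\,\nu(d\lambda)},\qquad\beta_q=\sup_\nu B_q(\nu).\tag{18}$$
The ratio is unchanged when $\nu$ is normalized. Its numerator is then the Bayes risk for estimating a Poisson mean.

**Lemma 2.** *The constants (18) satisfy (15).*

**Proof.** Let $k=q/2$, let $m$ be the integer with $k-1\le m<k$, and fix $t\in(m,k)$. Take $\nu=\delta_q+\varepsilon^{-t}\delta_\varepsilon$ and let $\varepsilon\searrow0$. The denominator in (18) tends to $q^k$. In the $m$th term of the numerator the weight of $|d-\varepsilon|^q$ tends to infinity, which forces the minimizer to $0$. Hence
$$\beta_q\ge q^ke^{-q}q^m/m! .$$
The function $x\mapsto q^x/\Gamma(x+1)$ increases on $[k-1,k]$, since $\Gamma'(x+1)/\Gamma(x+1)<\log(k+1)\le\log q$ there. Also $\Gamma(k+1)\le e\sqrt k\,(k/e)^k$ for $k\ge1$. Therefore
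$$\frac{q^m}{m!}\ge\frac{q^{k-1}}{\Gamma(k)}=\frac{q^k}{2\Gamma(k+1)}\ge\frac{(2e)^k}{e\sqrt{2q}},$$
and the first inequality in (15) follows.

For the second, let $m$ be a large integer, let $\alpha=m+1-q/2$, and set
$$\rho_m=\frac{\Gamma(\alpha)}{m!}\min_dE|G_\alpha-d|^q .$$
We have $E|Z|^qH_{2j}(Z)=q(q-2)\cdots(q-2j+2)\,E|Z|^q$, and the odd Hermite polynomials contribute nothing. Translate the density in Fact 2 by $t/\sqrt\alpha$ and use $(\varphi H_j)'=-\varphi H_{j+1}$. For each fixed $t\in\mathbb R$ this gives
$$\alpha\left(\frac{E|G_\alpha-\alpha+t|^q}{\alpha^{q/2}E|Z|^q}-1\right)\to\frac{qt^2}2+q(q-2)\left(\frac t3+\frac14+\frac{q-4}{18}\right).$$
The left side is convex in $t$. The right side has minimum $5q(q-2)/36$, attained at $t=-(q-2)/3$. Furthermore,
$$\frac{\Gamma(\alpha)}{m!}=\frac{\Gamma(\alpha)}{\Gamma(\alpha+q/2)}=\alpha^{-q/2}\left(1-\frac{q(q-2)}{8\alpha}+O(\alpha^{-2})\right).$$
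Since $5/36-1/8=1/72$, Fact 1 yields
$$\rho_m=E|Z|^q\left(1+\frac{q(q-2)}{72m}+o(1/m)\right).$$
In particular, there are $c>0$ and $m_0>q/2$ such that $\rho_m\ge E|Z|^q(1+c/m)$ for $m\ge m_0$.

Now take $\nu(d\lambda)=\lambda^{-q/2}e^{-\varepsilon\lambda}d\lambda$ on $[1/\Lambda,\Lambda]$. The denominator in (18) is at most $1/\varepsilon$. As $\Lambda\to\infty$, Fact 1 shows that for $m\ge m_0$ the $m$th term of the numerator increases to $(1+\varepsilon)^{-m-1-q/2}\rho_m$. Thus, as $\varepsilon\searrow0$,
$$\frac{\beta_q}{E|Z|^q}\ge\varepsilon\sum_{m\ge m_0}(1+\varepsilon)^{-m-1-q/2}\Big(1+\frac cm\Big)=1+c\,\varepsilon\log(1/\varepsilon)+O(\varepsilon).$$
This exceeds $1$ for small $\varepsilon$. □

We turn to (16) and (17). By scaling we may take $h=1$.

**Step 1.** For a bounded density $g$ put
$$U=K*g,\qquad V=K^2*g,\qquad\kappa=\|U\|_p/\|V\|_{p/2}^{1/2}.$$
When $g$ runs through an approximate identity, $U\to K$ in $L_p$ and $V\to K^2$ in $L_{p/2}$. We may therefore fix $g$ with $\kappa$ as close to $1$ as we wish.

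Fix also an integer $J\ge1$ and an interval $I=[1/\Lambda,\Lambda]$, where $\Lambda>1$. For $\lambda\in I^J$, $n\ge J\Lambda$ and $t>0$, consider the density
$$f=\sum_{j=1}^J\frac{\lambda_j}n\,g(\cdot-jt)+\Big(1-\sum_{j=1}^J\frac{\lambda_j}n\Big)g_t .\tag{19}$$
Keep $n$ fixed and let $t\to\infty$. Because $p>2$,
$$\|K*g_t\|_p^2\le\|K^2*g_t\|_{p/2}\le\|K\|_2^2\|g_t\|_{p/2}\to0 .$$
Let $U^{(j)}(x)=U(x-jt)1\{|x-jt|<t/2\}$. These functions have disjoint supports. Truncating the translates of $V$ in the same way, we find that uniformly in $\lambda\in I^J$,
$$\Big\|nEf_n-\sum_j\lambda_jU^{(j)}\Big\|_p\to0,\qquad n\sigma_n(f)\to\|V\|_{p/2}^{1/2}\Big(\sum_j\lambda_j^{p/2}\Big)^{1/p}.\tag{20}$$

Given an estimator $\widetilde f_n$, let $d_j$ be the point of $I$ nearest to
$$n\|U^{(j)}\|_p^{-p}\int\widetilde f_n\,|U^{(j)}|^{p-1}\operatorname{sgn}U^{(j)}.$$
Hölder's inequality on the support of each $U^{(j)}$ gives
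$$\Big\|n\widetilde f_n-\sum_j\lambda_jU^{(j)}\Big\|_p^p\ge\|U^{(1)}\|_p^p\sum_j|d_j-\lambda_j|^p .$$
Set
$$D=\left(\frac{\sum_j|d_j-\lambda_j|^p}{\sum_j\lambda_j^{p/2}}\right)^{1/p},$$
and note that $D\le\Lambda^{3/2}$. By (20) we can choose $t=t_n$, independently of $\widetilde f_n$ and $\lambda$, so that
$$\|\widetilde f_n-Ef_n\|_p/\sigma_n(f)\ge\kappa D-1/n .\tag{21}$$

**Step 2.** Let $N_j$ be the number of observations drawn from the $j$th component of the mixture (19). The sample can be generated from $N=(N_1,\ldots,N_J)$ and an independent random element $\omega$, by a rule not involving $\lambda$. Hence $d=d(N,\omega)$.

The law of $N$ is within total variation distance $(J\Lambda)^2/n$ of that of independent Poisson variables with means $\lambda_j$. This is Le Cam's bound for the total count, because given the total the two laws coincide. As $D$ is bounded, we may assume in the limit $n\to\infty$ that $N$ has this Poisson law. Below, $\nu$ is an arbitrary probability measure on $I$.

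**Step 3.** Let $r\ge p$ and $J=1$. Then $D^r=|d-\lambda|^r/\lambda^{r/2}$. Randomization cannot lower a Bayes risk, so
$$\sup_{\lambda\in I}E_\lambda D^r\ge\frac{\int E_\lambda|d-\lambda|^r\,\nu(d\lambda)}{\int\lambda^{r/2}\,\nu(d\lambda)}\ge B_r(\nu).$$
By (21), $\liminf_nR_n(p,r)^r\ge\kappa^rB_r(\nu)$. Since $g$, $I$ and $\nu$ are at our disposal, (16) follows for $r\ge p$.

**Step 4.** Now let $\lambda_1,\ldots,\lambda_J$ be i.i.d. with law $\nu$, and put
$$\varrho(m)=\min_dE\big(|d-\lambda_1|^p\mid N_1=m\big).$$
Given $(N,\omega)$, the $d_j$ are constants and the $\lambda_j$ are independent. So $\sum_j|d_j-\lambda_j|^p$ has conditional mean at least $\sum_j\varrho(N_j)$ and conditional variance at most $J\Lambda^{2p}$.

By the law of large numbers, $J^{-1}\sum_j\varrho(N_j)$ and $J^{-1}\sum_j\lambda_j^{p/2}$ tend to the numerator and the denominator of $B_p(\nu)$. Chebyshev's inequality now shows that for each $\varepsilon>0$,
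$$\inf_{d}P\big(D^p>B_p(\nu)-\varepsilon\big)\to1\qquad\text{as }J\to\infty .$$
The supremum over $\lambda\in I^J$ of the probability under $\lambda$ is at least this average. Letting first $n$ and then $J$ tend to infinity, we obtain (17) from (21). Finally, (17) implies (16) for $r<p$. □

**Remark 3.** Suppose that $\sigma_n(f)$ in (4) is replaced by the right side of (3). Proposition 1 still applies, and the above proof goes through with $\kappa=\|K*g\|_p/(\|K\|_2\|g\|_{p/2}^{1/2})$. For $K=g=1_{[0,1]}$ this equals $(2/(p+1))^{1/p}$. Thus for the box kernel the factor $\sqrt2$ is sharp as $p\to\infty$ in this normalization as well.

## 3. Connections to earlier risk bounds

### 3.1. Connection to the bounds of Bretagnolle and Huber

Let $K$ be a kernel of order $m$ and let $f$ be $m$ times continuously differentiable, as in Remark 4 of Mason (2009). Bretagnolle and Huber (1979) bound $\|f-Ef_n\|_p$ by a multiple of $h^m\|f^{(m)}\|_p$. Let $p>2$, $f\in L_{p/2}$ and $f^{(m)}\in L_p$, and take the bandwidth, depending on $f$, given by
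$$h^{2m+1}=\|f\|_{p/2}\big/\big(n\|f^{(m)}\|_p^2\big).$$
Then (3) and (14) yield
$$\left(E\|f_{n,q/2}-f\|_p^r\right)^{1/r}\le C_{K,m}\sqrt q\;\|f^{(m)}\|_p^{1/(2m+1)}\left(\frac{\|f\|_{p/2}}n\right)^{m/(2m+1)}.$$
So the functional that governs their asymptotic theory bounds the risk of the trimmed estimator for every $n\ge1$, with no additional term.

### 3.2. Connection to results on the estimation of a mean

Let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of an i.i.d. sample from any law with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The classical trimmed mean is
$$\overline X_{n,k}=\frac1{n-2k}\int_k^{n-k}X_{\lceil t\rceil,n}\,dt .$$
Oliveira, Orenstein and Rico (2025) prove sub-Gaussian tail bounds for it. Their constants are not sharp under a variance assumption alone, and are nearly sharp under further conditions. For high moments we obtain the following without such conditions.

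**Corollary 2.** *For $n>q>2$ and every such law,*
$$E\left|\frac{\sqrt n\,(\overline X_{n,q/2}-\mu)}\sigma\right|^q\le\frac C{\sqrt q}\left(\frac{2q}e\right)^{q/2}\left(\frac n{n-q}\right)^q .$$
*For any sequence of estimators of $\mu$, the supremum over all such laws of the corresponding moment has lower limit at least $\beta_q$.*

**Proof.** Put $k=q/2$, $Y_i=X_i-\mu$, $y(t)=X_{\lceil t\rceil,n}-\mu$ and $T'=\int_k^{n-k}y$. Observe that
$$T_k(Y)=\int_0^{n-k}y^+-\int_k^ny^- .$$
If $y>0$ somewhere on $(0,k)$, then $0\le T'\le T_k(Y)$. If $y<0$ somewhere on $(n-k,n)$, then $T_k(Y)\le T'\le0$. Otherwise $T'=T_k(Y)$. Hence $|T'|\le|T_k(Y)|$, and Lemma 1 applies with $s^2=n\sigma^2$.

For the lower bound take Bernoulli laws with mean $\lambda/n$, $\lambda\in I$. For them any estimator $\widehat\mu$ satisfies $\sqrt n\,|\widehat\mu-\mu|/\sigma\ge|n\widehat\mu-\lambda|/\sqrt\lambda$. Project $n\widehat\mu$ onto $I$ and repeat Steps 2 and 3 of subsection 2.1. □

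By contrast, suppose that $s$ in Lemma 1 is known. Catoni's function $\chi(x)=\operatorname{sgn}(x)\log(1+|x|+x^2/2)$ satisfies $e^{\pm\chi(x)}\le1\pm x+x^2/2$. With $\theta=\sqrt q/s$, the two inequalities following (12) give
$$E\Big|\theta^{-1}\sum_i\chi(\theta Y_i)-\mu\Big|^q\le2\,(q/e)^{q/2}s^q .$$
This is the sense in which $\sqrt2$ is the price of an unknown second moment.

### 3.3. The conjecture of Guerre and Tsybakov on the full analytic class

Let $\mathcal F(\gamma,L)$ be the class of densities with a bounded analytic continuation to the strip $|y|\le\gamma$ such that $\int|f(x+iy)|^2dx\le L$ there. For $n\ge2$ and a loss function $w$ put
$$\psi_n(f)=z_p\left(\frac{\|f\|_{p/2}\log n}{2\pi\gamma n}\right)^{1/2},\qquad W_n(w)=\inf_{\widetilde f_n}\sup_{f\in\mathcal F(\gamma,L)}Ew\left(\frac{\|\widetilde f_n-f\|_p}{\psi_n(f)}\right).$$
In the form recorded by Stepanova (2013), Guerre and Tsybakov (1998) conjectured that $W_n(w)\to w(1)$ for $p\ge2$ and a general class of $w$. The limit was to be attained by $f_n$ with the kernel $S(x)=\sin x/(\pi x)$ and $h=2\gamma/\log n$.

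Mason (2009) proved that the risk of this estimator tends to $w(1)$ at each fixed $f$. He left open whether the convergence is uniform on $\mathcal F(\gamma,L)$, or on its subclasses $\{\|f\|_{p/2}\le M\}$. Stepanova (2013) obtained a locally uniform upper bound on related classes. The next result concerns the full class and these subclasses. It says nothing against local versions of the conjecture.

**Proposition 3.** *Let $2<p<\infty$ and $\gamma,L>0$.*

*(a) For every $c<\sqrt2$,*
$$\lim_{n\to\infty}\inf_{\widetilde f_n}\sup_{f\in\mathcal F(\gamma,L)}P\left(\|\widetilde f_n-f\|_p>c\,\psi_n(f)\right)=1 .$$
*This remains true if the supremum is restricted by $\|f\|_{p/2}\le M$, for any $M>0$.*

*(b) Let $r\ge1$ and $q=\max(p,r)$. With $K=S$ and $h=\gamma/\log n$,*
$$\limsup_{n\to\infty}\sup_{f\in\mathcal F(\gamma,L)}\frac{\left(E\|f_{n,q/2}-f\|_p^r\right)^{1/r}}{\psi_n(f)}\le\frac{2\cdot20^{1/q}\sqrt{q/e}}{z_p}.$$

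*(c) Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing. If $w(x)=O(x^r)$ as $x\to\infty$ for some $r$, then $\limsup_nW_n(w)<\infty$. Otherwise $W_n(w)\to\infty$.*

Thus for $p>2$ and strictly increasing $w\ge0$, the conjecture fails on the full class, and Mason's question has a negative answer. The number $\sqrt2$ in (a) has a different source from the one in (5). A component of $f$ with mass close to $1/n$ can carry frequencies up to nearly $\gamma^{-1}\log n$, twice the usual cutoff. For $r\le p$ the bound in (b) tends to $2$ as $p\to\infty$. We do not determine the exact constant between these bounds.

For (a) we use a special case of the local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5).

**Fact 3.** *Let $\mathbb G$ be a standard Gaussian vector in a finite-dimensional Hilbert space $\mathbb H$, and let $\Phi:\mathbb H\to L_p$ be linear. Suppose that experiments $(P_{n,\xi}:\xi\in\mathbb H)$ satisfy, under $P_{n,0}$,*
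$$\log(dP_{n,\xi}/dP_{n,0})=\langle\xi,\zeta_n\rangle-\|\xi\|^2/2+o_P(1),\qquad\zeta_n\to_d\mathbb G .$$
*Then for all $L_p$-valued statistics $V_n$ and all $z>0$,*
$$\sup_{\Xi\subset\mathbb H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{\xi\in\Xi}P_{n,\xi}\big(\|V_n-\Phi\xi\|_p>z\big)\ge P\big(\|\Phi\mathbb G\|_p>z\big).$$

**Proof of (a).** Let $F(x)=(1-\cos x)/(\pi x^2)$ be the Fejér kernel, and put $u=1_{[0,1]}*F_{1/A}$. Then $u$ is a density with spectrum in $[-A,A]$, and $\sum_{j\in\mathbb Z}u(x+j)=1$. In particular $\|u\|_{p/2}\le1$. Also $\|u\|_p\to1$ as $A\to\infty$. Choose $A$ and $\varepsilon\in(0,1)$ so that $\sqrt{2(1-\varepsilon)}\,\|u\|_p>c$.

Let $\mathbb H$ consist of the real $1$-periodic trigonometric polynomials with mean zero and degree at most $m$, with the norm of $L_2[0,1]$. Put
$$\Omega=A+2\pi m,\qquad\eta=\frac{\log n}n,\qquad\delta=\frac{\gamma\Omega}{(1-\varepsilon)\log n},$$
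and define
$$f^{n,\xi}=\eta\left[u\Big(1+\frac\xi{\sqrt{n\eta}}\Big)\right]_\delta+(1-\eta)\varphi_{t_n}.\tag{22}$$
Here $t_n\to\infty$ so fast that $\|\varphi_{t_n}\|_{p/2}=o(\eta\,\delta^{2/p-1})$.

For fixed $\xi$ and large $n$, (22) is a density. Its first term has spectrum in $[-\Omega/\delta,\Omega/\delta]$, so its $L_2$ norm on each horizontal line of the strip is $O(\eta\,\delta^{-1/2}n^{1-\varepsilon})=o(1)$. The corresponding norms of the second term also tend to $0$, because $|\varphi_t(x+iy)|=e^{y^2/(2t^2)}\varphi_t(x)$. Both terms are entire and bounded on the strip. Hence $f^{n,\xi}\in\mathcal F(\gamma,L)$ for large $n$, and
$$\|f^{n,\xi}\|_{p/2}\le(1+o(1))\,\eta\,\delta^{2/p-1}\to0 .\tag{23}$$

Enlarge the experiment by revealing from which term of (22) each observation was drawn. The log likelihood ratio is then the sum of $\log(1+\xi(X_i/\delta)/\sqrt{n\eta})$ over the observations from the first term. Their number is $(1+o_P(1))n\eta$, and $n\eta\to\infty$. Under $\xi=0$ the corresponding $X_i/\delta$ are i.i.d. with density $u$. Since $\int\xi u=0$ and $\int\xi^2u=\|\xi\|^2$, Taylor's formula and the central limit theorem verify the hypothesis of Fact 3.

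Given $\widetilde f_n$, define $V_n$ by $\widetilde f_n-f^{n,0}=\sqrt{\eta/n}\,(V_n)_\delta$. Then
$$\|\widetilde f_n-f^{n,\xi}\|_p=\sqrt{\eta/n}\;\delta^{1/p-1}\|V_n-u\xi\|_p,$$
and (23) gives
$$\frac{\|\widetilde f_n-f^{n,\xi}\|_p}{\psi_n(f^{n,\xi})}\ge(1-o(1))\sqrt{\frac{2\pi(1-\varepsilon)}\Omega}\;\frac{\|V_n-u\xi\|_p}{z_p}.\tag{24}$$

We apply Fact 3 with $\Phi\xi=u\xi$. The process $\mathbb G(x)$ has variance $2m$ and correlation $m^{-1}\sum_{j=1}^m\cos2\pi j(x-x')$. As $m\to\infty$, this correlation tends to $0$ unless $x-x'\in\mathbb Z$. Consequently $(2m)^{-p/2}\|u\mathbb G\|_p^p$ has mean $z_p^p\|u\|_p^p$ and, by dominated convergence, variance tending to $0$. It follows that
$$\sqrt{\frac{2\pi(1-\varepsilon)}\Omega}\;\frac{\|u\mathbb G\|_p}{z_p}\to_P\sqrt{2(1-\varepsilon)}\,\|u\|_p>c\qquad\text{as }m\to\infty .$$
Together with (24) and Fact 3, this proves the limit in (a). The assertion about subclasses follows from (23). □

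**Proof of (b).** Since $\|S\|_2^2=1/\pi$, (3) gives $\sigma_n(f)\le\sqrt2\,\psi_n(f)/z_p$. In view of (14), it remains to show that $\|f-S_h*f\|_p=o(\psi_n(f))$ uniformly on $\mathcal F(\gamma,L)$.

As in section 3.3 of Mason (2009), the inequality $\int\cosh^2(\gamma t)|\widehat f(t)|^2dt\le2\pi L$ bounds the $L_2$ and $L_\infty$ norms of the bias. Hence there is a constant $B=B(\gamma,L)$ such that
$$\|f-S_{h'}*f\|_p\le Be^{-\gamma/h'}\qquad\text{for all }h'>0 .\tag{25}$$

Write $a=\|f\|_{p/2}$ and let $n\ge3$. If $a\ge1/n$, then (25) bounds the bias by $B/n\le B\sqrt{a/n}$.

If $a<1/n$, take $h'=\gamma/\log(1/a)<h$. By Young's inequality, both $\|S_{h'}*f\|_p$ and $\|S_h*f\|_p$ are at most $(h')^{-1/p}\|S\|_{p/(p-1)}\,a$. Combining this with (25), we get for some $B'=B'(\gamma,L,p)$
$$\|f-S_h*f\|_p\le B'a\,(\log(1/a))^{1/p}\le B'\sqrt{a/n}\,(\log n)^{1/p}.$$
The last step uses that $\sqrt a\,(\log(1/a))^{1/p}$ increases on $(0,1/e)$.

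In both cases the bias divided by $\psi_n(f)$ is $O((\log n)^{1/p-1/2})$, uniformly in $f$. □

**Proof of (c).** The first assertion follows from (b). Suppose now that $w$ is not polynomially bounded, fix $n$, and let $\widetilde f_n$ be an estimator that is not zero for almost all samples. Then $\|\widetilde f_n\|_p$ is bounded away from $0$ on some bounded subset of $\mathbb R^n$ of positive measure.

For large $t$ we have $\varphi_t\in\mathcal F(\gamma,L)$, and under $\varphi_t$ this subset has probability at least $c_1t^{-n}$. Moreover $\|\varphi_t\|_p\to0$, and $\psi_n(\varphi_t)$ is a constant multiple of $t^{1/p-1/2}$. The risk at $\varphi_t$ is therefore at least
$$c_1t^{-n}\,w\big(c_2t^{1/2-1/p}\big),$$
with $c_1,c_2>0$ independent of $t$. This is unbounded in $t$.

So only the zero estimator can have finite maximal risk. Its risk at a fixed $f$ is $w(c_3\sqrt{n/\log n})$ for some $c_3>0$, which tends to infinity. □
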